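\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\eglb}{\texttt{eGLB}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}

\title{An Elementary Proof of the Cost Bound for\\ Environmentally Equitable Geographical Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing AI inference across data centers determines which regions bear its carbon and water footprints. Li, Yang, Wierman, and Ren proposed an online algorithm, \eglb, that penalizes the largest regional footprints, and bounded its cost relative to the offline optimum through a Lyapunov drift analysis. This paper proves their theorem, with the same constants and for every learning rate, from three elementary estimates. The main observation is that a region's dual price is at most the learning rate times the footprint that the region actually incurs. This bounds the excess energy cost by half of the theorem's first error term, and the remaining allowance covers the entire range of the equity cost. The proof uses no potential function and no convexity of the costs, and it gives a stronger bound.
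\end{abstract}

\section{Introduction}

Serving large AI models emits carbon and consumes water, at rates that differ widely between data centers. Geographical load balancing (GLB) can exploit these differences \cite{Liu}, but reducing a total footprint may concentrate the burden on a few regions. To address this, Li, Yang, Wierman, and Ren \cite{LYWR} added the largest regional carbon and water impacts to the energy cost. They designed the online algorithm \eglb{} for this objective, and their main theorem bounds its cost gap to the offline optimum on arbitrary inputs.

The equity costs depend on averages over the whole horizon, and the proof in \cite[Appendix D]{LYWR} works to track these averages. One lemma bounds the final dual variable through the drift of its squared norm. A second lemma compares the drift plus cost with an offline solution over all $T$ slots. The algorithm's auxiliary variables are then eliminated using the first lemma, a Lipschitz estimate, and Jensen's inequality.

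In this paper, we show that the averages need not be tracked. The dual variables act as prices on footprints. A price can be high only if the algorithm incurs a large average footprint in that region, and in that case the offline solution cannot incur much more there. The excess energy cost is therefore controlled by products of the form $a(b-a)\le b^2/4$. We bound the excess equity cost simply by its range, and finish with the inequality of arithmetic and geometric means (AM--GM).

In summary, we obtain the full theorem of \cite{LYWR} without either lemma, without its reformulation of the offline problem, and without using the optimality of the auxiliary variables. The complete proof is in Appendix~\ref{sec:proof} and relies on no cited result.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{LYWR}, with $N$ data centers, $J$ gateways, and $T$ time slots. In slot $t$, gateway $j$ receives workload $\lambda_{j,t}$ and sends $x_{ij}\ge0$ of it to data center $i$. The feasible set $\cX_t$, assumed nonempty, consists of the decisions $x$ that use only permitted pairs $(i,j)$ and satisfy
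\[
\sum_i x_{ij}=\lambda_{j,t}\quad\text{for all }j,
\qquad
\sum_j x_{ij}\le M_i\quad\text{for all }i.
\]
We call $\sum_jx_{ij}$ the load of data center $i$ and set $M=\max_iM_i$. Vector inequalities are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

\medskip\noindent\textbf{Energy cost.}
A decision $x$ has energy cost $g_t(x)$ in slot $t$. In \cite{LYWR} this is a price-weighted sum of server energies. Its form plays no role here.

\medskip\noindent\textbf{Carbon footprint.}
Data center $i$ has carbon footprint $c_{i,t}(x)\in[0,\bar z_{i,c}]$. It is a function of the load whose slope is at most $c_m$ in absolute value. It need not vanish at zero load, so idle energy is allowed.

\medskip\noindent\textbf{Water footprint.}
Likewise, the water footprint $w_{i,t}(x)\in[0,\bar z_{i,w}]$ is a function of the load whose slope is at most $w_m$ in absolute value.

\medskip
We collect the $2N$ footprints and their upper bounds in the vectors
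\[
y_t(x)=\big((c_{i,t}(x))_{i},\,(w_{i,t}(x))_{i}\big),
\qquad
\bar z=\big((\bar z_{i,c})_i,\,(\bar z_{i,w})_i\big),
\]
so that $0\le y_t(x)\le\bar z$ for all $x\in\cX_t$.

\section{Environmentally Equitable GLB}

We now recall the objective and algorithm of \cite{LYWR} and state the cost bound.

\subsection{Objective}

The functions $\cH_{i,c}$ on $[0,\bar z_{i,c}]$ and $\cH_{i,w}$ on $[0,\bar z_{i,w}]$ convert footprints into regional impacts. Their gradients are bounded by $\theta_m$, so they are $\theta_m$-Lipschitz. They are also convex and increasing in \cite{LYWR}, but we need neither property. Given weights $\mu_c,\mu_w\ge0$, the equity cost of a vector $0\le z\le\bar z$ is
\[
F(z)=\mu_c\max_i\cH_{i,c}(z_{i,c})+\mu_w\max_i\cH_{i,w}(z_{i,w}).
\]
The overall cost of decisions $x(t)\in\cX_t$ is
\begin{equation}\label{eq:cost}
\cost(x_{1:T})=\frac1T\sum_{t=1}^Tg_t(x(t))+F\Big(\frac1T\sum_{t=1}^Ty_t(x(t))\Big),
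\end{equation}
and $x^*_{1:T}$ denotes an offline minimizer. The constants in the bound are those of \cite{LYWR}:
\[
B=\frac N2\Big(\max_i\bar z_{i,c}^2+\max_i\bar z_{i,w}^2\Big),\qquad
C=\theta_m(\mu_c+\mu_w),\qquad
D=\theta_m(\mu_cc_m+\mu_ww_m).
\]
In particular, $\|\bar z\|^2\le2B$.

\subsection{An Online Algorithm}

The algorithm \eglb{} maintains a dual variable $\kappa_t\in\mathbb R^{2N}_{\ge0}$ and has a learning rate $\eta>0$. In slot $t$, it observes $g_t$, $y_t$, and $\cX_t$, and makes the decision
\begin{equation}\label{eq:primal}
x(t)\in\arg\min_{x\in\cX_t}\big\{g_t(x)+\kappa_t^\top y_t(x)\big\}.
\end{equation}
It then chooses an auxiliary variable $z(t)$ in the box $0\le z\le\bar z$ by minimizing the equity cost minus $\kappa_t^\top z$. Ties may be broken arbitrarily. Finally, it takes a mirror descent step. With the reference function $h(a)=\frac12\|a\|^2$, this step is
\begin{equation}\label{eq:dual}
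\begin{aligned}
\kappa_{t+1}
&=\arg\min_{\kappa\ge0}\Big\{\kappa^\top\big(z(t)-y_t(x(t))\big)+\frac1{2\eta}\|\kappa-\kappa_t\|^2\Big\}\\
&=\big[\kappa_t+\eta\,y_t(x(t))-\eta\,z(t)\big]^+,
\end{aligned}
\end{equation}
where $[\,\cdot\,]^+$ is the coordinatewise positive part.

\begin{theorem}\label{thm:main}
Run \eglb{} with $\kappa_1=0$, $h(a)=\frac12\|a\|^2$, and any $\eta>0$. For every horizon $T$ and every input sequence,
\begin{align}
\cost(x_{1:T})-\cost(x^*_{1:T})
&\le\frac{\eta BT}{2}+\min\big\{MD,\;C\sqrt{2B}\big\}\label{eq:new}\\
&\le\eta BT+C\sqrt{\frac2T\Big(B+\frac M\eta D\Big)}.\label{eq:old}
\end{align}
In particular, if $\eta=\mathcal O(1/T)$, then $\cost(x_{1:T})\le\cost(x^*_{1:T})+\mathcal O(1)$.
\end{theorem}

The bound \eqref{eq:old} and the final assertion together form Theorem~1 of \cite{LYWR}. The intermediate bound \eqref{eq:new} is never larger, and it stays bounded as $\eta T\to0$. It therefore gives the $\mathcal O(1)$ gap for every $\eta=\mathcal O(1/T)$, whereas \eqref{eq:old} alone gives it for $\eta=\Theta(1/T)$.

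The proof also clarifies what the guarantee measures. The second term of \eqref{eq:new} bounds the difference in equity cost between \emph{any} two feasible decision sequences. The baseline that minimizes only the energy cost has no excess energy cost, so it too satisfies \eqref{eq:new} and \eqref{eq:old}, for every $\eta>0$. The advantage of \eglb{} over that baseline in the experiments of \cite{LYWR} is thus not explained by this worst-case bound.

\section{Related Work}

The closest work is \cite{LYWR}, to which the model, the algorithm, and the bound \eqref{eq:old} are due. Its proof is the only earlier proof of that bound that we know of. It follows the method of Neely \cite{Neely}, who used multi-slot Lyapunov drift to compare online scheduling with lookahead policies on arbitrary inputs.

Related primal-dual algorithms have been studied for other objectives that depend on long-term averages. Jenatton et al.\ \cite{Jenatton} combine Fenchel conjugacy, a regret bound for the dual iterates, and a bound on their total variation. Balseiro, Lu, and Mirrokni \cite{BLM} analyze dual mirror descent with auxiliary variables for regularized allocation, obtaining sublinear regret on i.i.d.\ inputs and competitive ratios on adversarial inputs. Si Salem, Iosifidis, and Neglia \cite{SIN} study long-term $\alpha$-fairness when utilities are revealed after each decision. They show that vanishing regret requires restrictions on the adversary. Our argument concerns the additive bound of \cite{LYWR} and does not replace these analyses.

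Two ingredients of our proof are standard and already appear in \cite{LYWR}: testing the primal step against the offline decision, and bounding a dual variable by the sum of its increments. With worst-case increments, they give an excess energy cost of at most $\eta B(T-1)$, which uses almost all of the term $\eta BT$. We keep the actual footprints in the sum, which saves half of that term. We then observe that this saving, together with the square-root term, pays for the whole equity cost gap.

\section{Concluding Remarks}

We have derived the cost bound for \eglb{} directly from its primal step and the nonnegativity of its auxiliary variables. The argument gives a stronger bound under weaker assumptions on the impact functions. A guarantee that separates \eglb{} from equity-oblivious routing would have to use how the auxiliary variables are chosen, and finding one under realistic workload and weather patterns is a natural next step.

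\appendix

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Write $u_t=y_t(x(t))$ and $u_t^*=y_t(x^*(t))$ for the online and offline footprints, and let $u$ and $u^*$ be their averages over $t=1,\dots,T$. All of these vectors lie between $0$ and $\bar z$.

\medskip\noindent\textbf{Energy cost.}
Since $z(t)\ge0$ and $\kappa_t+\eta u_t\ge0$, the update \eqref{eq:dual} gives $\kappa_{t+1}\le\kappa_t+\eta u_t$. As $\kappa_1=0$, we have $0\le\kappa_t\le\eta\sum_{s<t}u_s\le\eta Tu$. Comparing $x(t)$ with $x^*(t)$ in \eqref{eq:primal} now yields
\[
g_t(x(t))-g_t(x^*(t))
\le\kappa_t^\top(u_t^*-u_t)
\le\kappa_t^\top(\bar z-u_t)
\le\eta T\,u^\top(\bar z-u_t),
\]
where the last step uses $\bar z-u_t\ge0$. Averaging over $t$ and applying $a(b-a)\le b^2/4$ in each coordinate gives
\begin{equation}\label{eq:energy}
\frac1T\sum_{t=1}^T\big[g_t(x(t))-g_t(x^*(t))\big]
\le\eta T\,u^\top(\bar z-u)
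\le\frac{\eta T\|\bar z\|^2}{4}
\le\frac{\eta BT}{2}.
\end{equation}

\medskip\noindent\textbf{Equity cost.}
Every load lies in $[0,M]$, so $u$ and $u^*$ differ by at most $Mc_m$ in each carbon coordinate and by at most $Mw_m$ in each water coordinate. They also differ by at most $\|\bar z\|\le\sqrt{2B}$ in every coordinate. Each of the two maxima in $F$ changes by at most $\theta_m$ times the largest change in its arguments. Hence
\begin{equation}\label{eq:equity}
F(u)-F(u^*)\le R:=\min\big\{MD,\;C\sqrt{2B}\big\}.
\end{equation}
Adding \eqref{eq:energy} and \eqref{eq:equity} proves \eqref{eq:new}, and with it the $\mathcal O(1)$ gap for $\eta=\mathcal O(1/T)$.

\medskip\noindent\textbf{Comparing the bounds.}
Let $A=\eta BT$ and $S=C\sqrt{2MD/(\eta T)}$. Then
\[
R^3\le MD\cdot\big(C\sqrt{2B}\big)^2=AS^2,
\]
so $R\le(A+2S)/3$ by AM--GM. Therefore
\[
\frac A2+R\;\le\;\frac56A+\frac23S\;\le\;\eta BT+C\sqrt{\frac2T\Big(B+\frac M\eta D\Big)},
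\]
which is \eqref{eq:old}. \qed

\end{document}
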